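\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Min}{Min}

\title{A Short Convergence Proof for Multiobjective Branch and Bound with General Ordering Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch and bound can be steered towards a preferred part of the Pareto front by discarding boxes with respect to a cone that contains the nonnegative orthant. The main convergence theorem of Wu and Yang for such an algorithm says that its output is $\varepsilon e$-efficient when the upper bounds are the images of box midpoints. We give a short, self-contained proof. It rests on one observation: a box that supplies a nondominated upper bound is not discarded in that iteration. After a brief induction, the theorem is a single chain of inequalities. The proof needs no estimate of box diameters, no compactness argument and no local upper bounds, and it also covers upper bounds found by an evolutionary algorithm. We also derive finite termination and the retention of efficient solutions, and two examples explain the hypotheses.

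\medskip\noindent
\textbf{Keywords} Multiobjective optimization $\cdot$ Branch and bound $\cdot$ Ordering cone $\cdot$ Approximate efficiency
\end{abstract}

\section{Introduction}

A problem with conflicting objectives usually has far more Pareto optimal solutions than a decision maker can inspect. Branch and bound methods such as \cite{EKMS,FT,NE} approximate all of them, which may take a great many boxes. Wu and Yang \cite{WY} reduce this effort by expressing preferences through an ordering cone $\cC\supseteq\R^m_+$. Their cone dominance-based branch and bound algorithm (CBB) comes with three convergence theorems. It terminates, it retains the efficient solutions, and, with midpoint upper bounds, it returns only $\varepsilon e$-efficient solutions \cite[Theorems 7--9]{WY}. The last statement is the guarantee on the output, and we refer to it as the main theorem.

Two arguments for results of this kind are closest to ours. The one in \cite{WY}, which also appears in \cite{WYref,WYprop}, turns the stopping rule into a bound on the box diameter and builds an auxiliary lower bound from the largest Lipschitz constant. It then treats the box of the returned point and the other retained boxes separately. Two further steps are needed to complete it. The diameter bound requires a lower estimate of a Hausdorff distance for which only an upper estimate is derived, and competitors in boxes that have already been discarded must be ruled out.

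The second argument is due to Eichfelder, Kirst, Meng and Stein \cite{EKMS}. They enclose the nondominated set between lower bounds and local upper bounds, and show that the attainable points of a thin enclosure are approximately nondominated. Eichfelder and Ulus \cite{EU} extend local upper bounds and enclosures to general cones. Warnow \cite{Wa} places them in a general theory of approximation certificates, where a fathoming invariant for branch and bound is taken as a hypothesis. In this approach one passes from efficient solutions to arbitrary feasible points by external stability \cite[Theorem 3.2.9]{SNT}, a consequence of compactness.

In this paper we prove the main theorem without these constructions. We compare a returned point with the lower bound that the stopping rule itself provides, whichever box that bound belongs to. This removes the diameter estimate, the auxiliary bound, the case distinction and the restriction to midpoints. Discarded boxes are handled by a short induction (Lemma~\ref{lem}) in place of external stability. The final contradiction with the nondominance of a lower bound is Wu and Yang's idea, and letting an incumbent stand in for the boxes it eliminates is branch and bound folklore. The point to check for CBB is that the incumbent's own box survives, because CBB forgets its upper bounds after every iteration.

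Section 2 fixes notation. Section 3 states the algorithm and proves the three theorems; the main one, Theorem~\ref{main}, depends only on Lemma~\ref{lem}. Section 4 gives two examples, and Section 5 concludes.

\section{Preliminaries}

Let $m\geq2$, let $e=(1,\dots,1)^T\in\R^m$, and let $\|\cdot\|$ be the Euclidean norm. Fix a pointed convex cone $\cC\supseteq\R^m_+$, which need not be closed or polyhedral. As in \cite{WY}, we write
\[
y\leqq_\cC y'\iff y'-y\in\cC,\qquad y\leq_\cC y'\iff y'-y\in\cC\setminus\{0\},
\]
and omit the subscript for the cone $\R^m_+$. In the second case $y$ \emph{dominates} $y'$. Componentwise inequalities imply the corresponding cone inequalities. Since $\cC$ is convex and pointed, a sum of elements of $\cC$ lies in $\cC$ and vanishes only if every term does. Hence $\leqq_\cC$ is transitive, and a chain with at least one link $\leq_\cC$ gives $\leq_\cC$ between its ends. For a finite set $Y\subseteq\R^m$, let $\Min Y$ be the set of points of $Y$ that no point of $Y$ dominates.

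The problem is
\begin{equation}\label{P}
\cC\text{-}\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,
\end{equation}
where $\Omega$ is a nonempty subset of a box $B_0\subseteq\R^n$, for instance one cut out by continuous inequality constraints. Each $f_i$ is Lipschitz on $B_0$ with constant $L_i$, and $L=(L_1,\dots,L_m)^T$. We assume that $L\neq0$ and that $B_0$ is not a single point, since otherwise $F$ is constant. A point $x\in\Omega$ is \emph{efficient} if no vector in $F(\Omega)$ dominates $F(x)$. The efficient points form the set $\cM$.

\begin{definition}[see \cite{EW,WY}]
Let $\varepsilon>0$. A point $\tilde x\in\Omega$ is \emph{$\varepsilon e$-efficient} with respect to $\cC$ if no $x\in\Omega$ satisfies $F(x)\leqq_\cC F(\tilde x)-\varepsilon e$.
\end{definition}

A box $B\subseteq B_0$ with midpoint $c$ and diameter $\omega$ has the Lipschitz lower bound $l(B)=F(c)-\frac{\omega}{2}L$. Every point of $B$ is within $\omega/2$ of $c$, so
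\begin{equation}\label{lip}
l(B)\leqq F(x)\leqq l(B)+\omega L,\qquad x\in B.
\end{equation}
We call the lower bounds \emph{strict} if $l(B)\neq F(x)$ for every generated box $B$ and all $x\in B$. Strictness is a standing hypothesis in \cite[(2.2)]{WY}. It holds as soon as one $L_i$ exceeds the least Lipschitz constant of $f_i$. We assume it only where we say so.

For nonempty finite sets $Y,Y'\subseteq\R^m$, the directed Hausdorff distance is
\[
d_h(Y,Y')=\max_{y\in Y}\min_{y'\in Y'}\|y-y'\|.
\]

\section{Cone dominance-based branch and bound algorithm}

\subsection{The complete algorithm}

We recall CBB \cite[Algorithm 4]{WY}. Given $\varepsilon,\delta>0$, it starts from $\cB_0=\{B_0\}$ and performs the following steps for $k=1,2,\dots$.

\begin{enumerate}
\item \emph{Branching.} Bisect every box of $\cB_{k-1}$ across a longest edge. The halves have a common diameter $\omega_k$. A feasibility test may remove halves that do not meet $\Omega$. The remaining ones form $\cA_k$.
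\item \emph{Lower bounds.} Set $\cL_k=\Min\{l(B):B\in\cA_k\}$.
\item \emph{Upper bounds.} From each $B\in\cA_k$ with $l(B)\in\cL_k$, sample finitely many points of $B\cap\Omega$. With $S_k$ the set of all these points, put $\cU_k=\Min F(S_k)$ and $\cX_k=\{z\in S_k:F(z)\in\cU_k\}$.
\item \emph{Discarding.} Discard $B\in\cA_k$ if $u\leqq_\cC l(B)$ for some $u\in\cU_k$. The retained boxes form $\cB_k$.
\item \emph{Stopping.} If $\cU_k\neq\emptyset$, $d_h(\cU_k,\cL_k)\leq\varepsilon$ and $\omega_k\leq\delta$, return $\cB_k$, $\cU_k$ and $\cX_k$.
\end{enumerate}

Throughout this section, the sampling rule in Step 3 is arbitrary subject to
\begin{equation}\label{S}
F(z)\neq l(B)\quad\text{whenever $z$ is sampled from $B$.}
\end{equation}
This adds nothing to the hypotheses of \cite{WY}. Midpoints always satisfy \eqref{S}, because then $F(z)-l(B)=\frac{\omega_k}{2}L\neq0$. With strict lower bounds every rule satisfies it, including the evolutionary algorithm used in the experiments of \cite{WY}.

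As in the convergence analysis of \cite{WY}, both $F$ and $\cC$ are fixed during the run, so the adaptive rescaling of objectives in that paper's implementation is not considered. The implementation also exempts certain boxes from Step 4. This affects none of the proofs below.

\subsection{Convergence results}

The following lemma says that discarding loses nothing of value.

\begin{lemma}\label{lem}
For every $x\in\Omega$ and every collection $\cB_k$ generated by CBB, some box of $\cB_k$ contains a feasible point $z$ with $F(z)\leqq_\cC F(x)$.
\end{lemma}

\begin{proof}
For $k=0$ take $z=x$. Suppose that $z$ works for $k-1$. Being feasible, it lies in some $B\in\cA_k$. If $B$ is retained, then $z$ works for $k$. Otherwise there is a point $z'\in\cX_k$, sampled from a box $B'\in\cA_k$, with
\[
F(z')\leqq_\cC l(B)\leqq F(z)\leqq_\cC F(x).
\]
The box $B'$ is retained. If it were not, then by \eqref{lip} and \eqref{S} some $u\in\cU_k$ would satisfy $u\leqq_\cC l(B')\leq F(z')$, contrary to $F(z')\in\Min F(S_k)$. Thus $z'$ works for $k$.
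\end{proof}

Next we consider termination. The stopping rule in \cite{WY} presupposes that Step 3 finds a feasible point, since $d_h$ is otherwise undefined. If $\Omega=B_0$ and every eligible box is sampled, this is automatic, because $\cB_{k-1}\neq\emptyset$ by Lemma~\ref{lem}. With further constraints it is a requirement on the sampling rule, which we state explicitly.

\begin{theorem}\label{term}
If Step 3 finds a feasible point in each iteration, then CBB stops after finitely many iterations, at the latest when $\omega_k\leq\min\{\delta,\varepsilon/\|L\|\}$.
\end{theorem}

\begin{proof}
Each $u\in\cU_k$ is the image of a point in a box $B$ with $l(B)\in\cL_k$. Hence \eqref{lip} gives $d_h(\cU_k,\cL_k)\leq\omega_k\|L\|$. Halving a longest edge multiplies the squared diameter by at most $1-\frac{3}{4n}$, so $\omega_k$ reaches the stated threshold after finitely many steps.
\end{proof}

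The second result locates the efficient solutions.

\begin{theorem}\label{keep}
If the lower bounds are strict, then $\cM\subseteq\bigcup_{B\in\cB_k}B$ for every collection $\cB_k$ generated by CBB.
\end{theorem}

\begin{proof}
Step 1 loses no feasible point. If Step 4 discards a box $B$ containing $x\in\Omega$, then $u\leqq_\cC l(B)\leq F(x)$ for some $u\in F(\Omega)$, so $x\notin\cM$.
\end{proof}

\begin{corollary}
Let the lower bounds be strict. For each $x\in\cM$ choose a box of $\cB_k$ containing $x$, and let $V_k$ be the union of these boxes. Then the Hausdorff distance between $\cM$ and $V_k$ is at most $\omega_k$.
\end{corollary}

\begin{proof}
We have $\cM\subseteq V_k$, and every chosen box has diameter $\omega_k$ and meets $\cM$.
\end{proof}

We now prove the main theorem. Its midpoint case is \cite[Theorem 9]{WY}.

\begin{theorem}\label{main}
Let CBB use midpoints, or any other sampling rule satisfying \eqref{S}. Then every point of the returned set $\cX_k$ is an $\varepsilon e$-efficient solution of \eqref{P} with respect to $\cC$.
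\end{theorem}

\begin{proof}
Let $\tilde x\in\cX_k$. The stopping rule provides $l\in\cL_k$ with $\|F(\tilde x)-l\|\leq\varepsilon$. Every coordinate of $F(\tilde x)-l$ is then at most $\varepsilon$, and not all of them equal $\varepsilon$ because $m\geq2$. That is, $F(\tilde x)-\varepsilon e\leq l$.

Suppose that $F(x)\leqq_\cC F(\tilde x)-\varepsilon e$ for some $x\in\Omega$. Lemma~\ref{lem} gives a box $B\in\cB_k\subseteq\cA_k$ and a point $z\in B$ with
\[
l(B)\ \leqq\ F(z)\ \leqq_\cC\ F(x)\ \leqq_\cC\ F(\tilde x)-\varepsilon e\ \leq\ l.
\]
So $l(B)$ dominates $l$, which contradicts $l\in\cL_k$.
\end{proof}

\section{Examples}

A Lipschitz lower bound can be attained when the constants $L_i$ are exact. The following examples show why the hypotheses above take this into account. In both, $\Omega=B_0=[0,1]$, $\cC=\R^2_+$ and $L=e$.

\subsection{Strictness in Theorem~\ref{keep}}

Let $f_1(x)=f_2(x)=\min\{|x-\frac14|,\,1-x\}$, and sample midpoints. The boxes $[0,\frac12]$ and $[\frac12,1]$ have the lower bounds $-\frac14e$ and $0$, and $\cU_1=\{0\}$. The second box is discarded, although it contains the efficient point $1$. Thus Theorem~\ref{keep} can fail without strictness. Lemma~\ref{lem} and Theorem~\ref{main} still apply, with the point $\frac14$ standing in for the point $1$.

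\subsection{The sampling condition in Theorem~\ref{main}}

Let $F(x)=xe$ on $[0,\frac14]$, let $F(x)=(\frac18,\frac38)^T$ on $[\frac12,1]$, and interpolate linearly in between. The first two boxes have the lower bounds $0$ and $(-\frac18,\frac18)^T$, and both belong to $\cL_1$. Suppose that the point $0$ is sampled from $[0,\frac12]$, in violation of \eqref{S}. Then $\cU_1=\{0\}$, so this box is discarded by its own upper bound, while $[\frac12,1]$ is retained.

Take $\delta<\frac12$ and sample midpoints from then on. The algorithm stops at a later iteration and returns points with image $(\frac18,\frac38)^T$. Since $F(0)=0$, none of them is $\varepsilon e$-efficient when $\varepsilon\leq\frac18$. Hence \eqref{S} cannot be omitted for general sampling rules.

\section{Conclusion}

The accuracy of CBB follows from two facts. The retained boxes always contain a feasible point at least as good as any given one, and the stopping rule places every returned objective vector within $\varepsilon$ of a nondominated lower bound. The size of the boxes is needed for termination, but it plays no part in certifying the output. In particular, the proof of Theorem~\ref{main} applies to any other bounding procedure that satisfies \eqref{S} and $l(B)\leqq_\cC F(x)$ for $x\in B\cap\Omega$.

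\begin{thebibliography}{99}

\bibitem{EKMS} Eichfelder, G., Kirst, P., Meng, L., \& Stein, O. (2021). A general branch-and-bound framework for continuous global multiobjective optimization. Journal of Global Optimization, 80, 195--227.

\bibitem{EU} Eichfelder, G., \& Ulus, F. (2026). Local upper bounds based on polyhedral ordering cones. EURO Journal on Computational Optimization, 14, 100124.

\bibitem{EW} Engau, A., \& Wiecek, M. M. (2007). Cone characterizations of approximate solutions in real vector optimization. Journal of Optimization Theory and Applications, 134(3), 499--513.

\bibitem{FT} Fern\'andez, J., \& T\'oth, B. (2009). Obtaining the efficient set of nonlinear biobjective optimization problems via interval branch-and-bound methods. Computational Optimization and Applications, 42, 393--419.

\bibitem{NE} Niebling, J., \& Eichfelder, G. (2019). A branch-and-bound-based algorithm for nonconvex multiobjective optimization. SIAM Journal on Optimization, 29(1), 794--821.

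\bibitem{SNT} Sawaragi, Y., Nakayama, H., \& Tanino, T. (1985). Theory of Multiobjective Optimization. Academic Press.

\bibitem{Wa} Warnow, L. (2026). A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840.

\bibitem{WYref} Wu, W., \& Yang, X. (2023). Reference-point-based branch and bound algorithm for multiobjective optimization. arXiv:2302.13470.

\bibitem{WYprop} Wu, W., \& Yang, X. (2024). Obtaining properly Pareto optimal solutions of multiobjective optimization problems via the branch and bound method. arXiv:2402.18015.

\bibitem{WY} Wu, W., \& Yang, X. (2024). A branch and bound algorithm for multiobjective optimization problems using general ordering cones. arXiv:2405.10500.

\end{thebibliography}
\end{document}
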